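\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\net}{\mathsf{net}}
\newcommand{\alg}[1]{\textnormal{\textsc{#1}}}
\newcommand{\PV}{\alg{PV}}
\newcommand{\CROWN}{\alg{CROWN}}

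\title{A Short Proof that Branch and Bound is Complete\\
for the Probabilistic Verification of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \PV{} algorithm of Boetius, Leue, and Sutter decides inequalities between
probabilities of events defined by a neural network. It cuts the input space
into boxes and always works on the most probable undecided ones. Its authors
show that it is sound and terminates on every non-degenerate problem. We give
a short, self-contained proof of this theorem. Almost every input lies in only
finitely many of the boxes, and two applications of dominated convergence then
show that the probability bounds converge. This argument treats discrete,
continuous, and unbounded inputs together. A one-line identity gives the
convergence of both interval arithmetic and \CROWN{}, on arbitrary computation
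graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many requirements on a neural network concern how often something happens. A
controller should rarely give unsafe advice, and a classifier should accept
members of two groups at similar rates. For a random input $\x$, the second
requirement can be written as
\[
  \frac{\Prb[\net(\x)\text{ accepts}\mid \x\text{ is in group }1]}
       {\Prb[\net(\x)\text{ accepts}\mid \x\text{ is in group }2]}\ge\gamma .
\]
The \PV{} algorithm of \citet{BLS} decides such statements by branch and
bound. It encloses each probability in an interval and narrows these intervals
until the inequality is settled. The main theorem about \PV{} is its
completeness: apart from exact ties, the algorithm stops with the right answer.

Three things could prevent this. The boxes might not shrink, the bounds on
small boxes might stay loose, or the greedy selection rule might neglect a box
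forever. The first two concerns are real in a uniform sense. An unbounded
input space always keeps an unbounded box in its partition, and \CROWN{} can
return a worse bound on a smaller box.

We therefore fix one input and look only at the boxes containing it. If there
were infinitely many, they would shrink to that input, and their bounds would
converge to the true value there. Unless that value is zero, one of the boxes
would have been pruned. So almost every input lies in finitely many boxes.
This fact also answers the third concern: it forces the probability of the
selected boxes to zero, so that a box neglected forever has probability zero.
This paper provides
\begin{itemize}
  \item a proof that the probability bounds converge, with no volume estimates
    and no separate treatment of discrete and continuous distributions, and
  \item a common convergence proof for interval arithmetic and \CROWN{}, which
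    needs no theory of interval extensions.
\end{itemize}
All heuristics, input types, and batch sizes of the original theorem are
covered. We make explicit a continuity hypothesis that the original proof uses
tacitly and without which the statement is false. Beyond elementary analysis,
we only use the dominated convergence theorem.

\section{Related Work}\label{sec:related}

The algorithm and the results in Section~\ref{sec:theory} are due to
\citet{BLS}; we use the numbering of their ICML version. The soundness
argument and the final step from converging probability bounds to termination
are also theirs. We replace the work in between, which occupies their
Appendices~C.2, D, and~E. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{The steps of the two completeness proofs.}\label{tab:compare}
\medskip
\begin{tabular}{p{.17\textwidth}p{.43\textwidth}p{.30\textwidth}}
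\toprule
\textbf{Step} & \textbf{\citet{BLS}} & \textbf{This paper}\\
\midrule
Splitting & Six cases by type of variable &
  Follow the boxes around one point\\[.3em]
Selection & Cases by type of variable, using volumes, densities, and tails &
  Dominated convergence\\[.3em]
Probability bounds & Separate discrete and continuous arguments &
  Dominated convergence\\[.3em]
Bound propagation & Lipschitz interval extensions; for \CROWN{} on ReLU
  networks, an auxiliary extension and three inductions &
  Equation~\eqref{eq:plane}, applied node by node\\
\bottomrule
\end{tabular}
\end{table}

Approximating a set by boxes from inside and outside is classical in interval
analysis \citep{JW,MKC}. \citet{GCC} give sufficient conditions for the
convergence of branch and prune quadrature over sets defined by inequalities.
\alg{FairSquare} \citep{ADDN} verifies fairness through converging bounds
obtained from boxes. For probabilistic programs, \citet{BOZ} show that
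suitable families of boxes yield arbitrarily tight bounds. More recently,
\citet{LCFL} combine \CROWN{} with refining the most probable region of a
bounded domain under Gaussian inputs; for termination, they refer to the
standard branch and bound argument.

We borrow two further ideas. Showing that an infinite path of nested boxes
shrinks to a point, where the bounds become exact, is the usual way to analyse
branch and bound in global optimisation \citep{HT}. Viewing a \CROWN{} bound as
the result of choosing one bounding line per neuron underlies \CROWN{} itself
\citep{ZWC} and its analyses by \citet{SYZ} and \citet{LKK}. What we add is the
use of the first idea at almost every point to control the selection rule, and
the use of the second to prove convergence directly.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\textbf{Notation and Terminology.}
A \emph{box} is a product of closed intervals, called its \emph{edges}. Edges
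may be unbounded or single points. For a sequence of boxes, $\B_s\to\x$ means
that both endpoints of each edge converge to the corresponding coordinate
of~$\x$.

\medskip\noindent\textbf{Computation Graphs.}
A function $h$ of $\x\in\R^n$ is given by \emph{nodes} $z_1,\dots,z_K$, where
\[
  (z_1,\dots,z_n)=\x,\qquad z_j=\varphi_j(\z_{<j})\quad(n<j\le K),\qquad
  h(\x)=z_K,
\]
and $\z_{<j}=(z_1,\dots,z_{j-1})$. Each \emph{operation} $\varphi_j$ is an
affine function, a product, a reciprocal, a monotone function, or any other
continuous function used by the network. We write $z_j(\x)$ for the value of
node $j$ at~$\x$.

\begin{defn}[Regularity]
The graph is \emph{regular at $\x$} if every $\varphi_j$ is defined in a
neighbourhood of $\z_{<j}(\x)$ and continuous at that point.
\end{defn}

In other words, evaluating the graph at $\x$ neither divides by zero nor hits
a jump of a monotone function.

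\subsection{Probabilistic Verification of Neural Networks}

Let $\net$ be a neural network on a box $\X\subseteq\R^n$, and let
$\x^{(1)},\dots,\x^{(v)}$ be random vectors in $\X$. Each coordinate that
varies over $\X$ is continuous with a density, integer-valued, or an indicator
in a one-hot encoding. The coordinates need not be independent. The problem is
to decide whether
\begin{equation}\label{eq:problem}
  f(\p)\ge0,\qquad\text{where}\quad
  p_i=\Prb\bigl[h_i(\x^{(i)})\ge0\bigr],\quad h_i(\x)=g_i(\x,\net(\x)),
  \quad i=1,\dots,v.
\end{equation}
Here $f$ and the $h_i$ are given by computation graphs, each $h_i$ is defined
almost surely, and $f$ is defined at $\p=(p_1,\dots,p_v)$. As in \citet{BLS},
arithmetic is exact, and the probability of a box can be computed in finite
time. An algorithm is \emph{sound} if its answers are correct, and
\emph{complete} for a class of problems if it answers each of them in finite
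time.

\subsection{Bound Propagation}\label{sec:propagation}

Given a box $\B$, bound propagation assigns an interval to each node in turn,
starting from the edges of $\B$. Let $\Z_j$ be the product of the intervals of
$z_1,\dots,z_{j-1}$. We describe the step for a node $z_r$ when each $\Z_j$,
$n<j\le r$, is bounded and lies in the domain of $\varphi_j$. Otherwise, the
step may return any valid bounds, including infinite ones.

\medskip\noindent\textbf{Interval Arithmetic.}
The endpoints for $z_r$ are the minimum and the maximum of $\varphi_r$ on
$\Z_r$ \citep{MKC}.

\medskip\noindent\textbf{CROWN.}
For each $n<j\le r$, \CROWN{} \citep{ZWC,XSZ} takes affine lower and upper
bounds for $\varphi_j$ on $\Z_j$, which we call \emph{planes}. Starting from
the expression $z_r$, it eliminates $z_r,z_{r-1},\dots,z_{n+1}$ in this order.
To obtain a lower bound, it replaces $z_j$ by its lower plane if the current
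coefficient of $z_j$ is non-negative, and by its upper plane otherwise. It
then minimises the resulting affine function of $\x$ over $\B$. The upper
bound is symmetric. The intervals of the earlier nodes may come from either
method.

We use two properties of the rules that supply the planes.
\begin{itemize}
  \item[(P1)] Each plane equals $\varphi_j$ at some point of $\Z_j$.
  \item[(P2)] The gradients of the planes stay bounded as $\Z_j$ converges to
    an interior point of the domain of $\varphi_j$.
\end{itemize}
\citet{BLS} specify and analyse the rules for affine functions and ReLU.
Appendix~\ref{app:rules} checks (P1) and (P2) for these, and for the usual
rules for other operations. Below, \CROWN{} may use any rules with these two
properties.

Both methods return valid bounds, by induction over the nodes. For \CROWN{},
the sign rule ensures that each substitution preserves the inequality.

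\section{Algorithm}\label{sec:algo}

We recall \PV{} from \citet{BLS}. It runs one copy of a procedure
\alg{ProbBounds} for each $p_i$. In round $t$, it collects an interval
$[\ell_i^{(t)},u_i^{(t)}]$ from each copy and bounds $f$ on the product of
these intervals. It answers \texttt{Satisfied} if the lower bound is
non-negative and \texttt{Violated} if the upper bound is negative. Otherwise,
it continues.

\medskip\noindent\textbf{Bounding Probabilities.}
Fix one probability, drop the index $i$, and write $\Prb$ for the input
distribution. \alg{ProbBounds} grows a tree of boxes, called \emph{branches}.
Initially, the root $\X$ is the only \emph{open} branch, $\ell=0$, and $u=1$.
For a batch size $N\ge1$, iteration $t$ proceeds as follows.
\begin{enumerate}
  \item Select the $N$ most probable open branches, or all of them if there
    are fewer (\alg{SelectProb}). They cease to be open.
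  \item For each selected branch $\B$, compute bounds
    $\underline y\le h\le\overline y$ on $\B$. If $\underline y\ge0$, add
    $\Prb[\B]$ to $\ell$. If $\overline y<0$, subtract $\Prb[\B]$ from $u$. In
    these two cases, $\B$ is \emph{pruned}. Otherwise, split $\B$ and open its
    children.
  \item Report the current values as $\ell^{(t)}$ and $u^{(t)}$.
\end{enumerate}

\noindent\textbf{Splitting.}
An edge with endpoints $a<b$ is cut at
\[
  c=\begin{cases}
    (a+b)/2 & \text{if both endpoints are finite},\\
    \max(2a,1) & \text{if only $a$ is finite},\\
    \min(2b,-1) & \text{if only $b$ is finite},\\
    0 & \text{if neither is finite}.
  \end{cases}
\]
The new edges are $[a,c]$ and $[c,b]$ for a continuous coordinate, and
$[a,\lfloor c\rfloor]$ and $[\lfloor c\rfloor+1,b]$ for an integer coordinate.
A one-hot indicator is fixed to $0$ in one child. In the other, it is fixed to
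$1$ and the remaining indicators of its variable to $0$. Thus no edge grows,
and splitting a bounded edge at least halves its length. A single point that
is not pruned is passed on as its own child.

An \emph{input} is a point of $\X$ that respects the integer and one-hot
constraints. A cut in a continuous coordinate has probability zero, so we may
count the inputs on it as belonging to the first child only. The children then
partition the inputs of their parent.

\medskip\noindent\textbf{Split Selection.}
\alg{LongestEdge} always splits a longest edge. \alg{BaBSB-LongestEdge}-$k$
does so at levels $k,2k,\dots$ of the tree. At the other levels, it uses a
heuristic whose details we do not need. Both prefer unbounded edges, which are
longest edges in any case. All ties may be broken arbitrarily.

\section{Theoretical Analysis}\label{sec:theory}

Throughout, \PV{} uses \alg{SelectProb} with any batch size, either of the two
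splitting heuristics, and interval arithmetic or \CROWN{} for each of
$f,h_1,\dots,h_v$. The proofs are in Appendices~\ref{app:proofs}
and~\ref{app:bounds}. We begin with soundness.

\begin{theorem}[Soundness]\label{thm:sound}
\alg{ProbBounds} satisfies $\ell^{(t)}\le p\le u^{(t)}$ for all $t$, and \PV{}
is sound.
\end{theorem}

Termination requires that the problem is not degenerate.

\begin{assumption}\label{ass:main}
(a) $f(\p)\ne0$, and $\Prb[h_i(\x^{(i)})=0]=0$ for every $i$.
(b) $f$ is regular at $\p$, and every $h_i$ is almost surely regular at
$\x^{(i)}$.
\end{assumption}

Part~(a) is Assumption~5.3 of \citet{BLS}. Part~(b) is automatic when the
monotone operations are continuous. \citet{BLS} do not list continuity among
their hypotheses on $f$ and $g_i$, but they rely on it in their Appendix~D,
where interval arithmetic is taken to be a Lipschitz interval extension.
Example~\ref{ex:jump} shows that part~(b) cannot be omitted.

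\begin{lemma}[Converging Probability Bounds]\label{lem:converge}
If $h$ is regular and non-zero at almost every input, then $\ell^{(t)}\to p$
and $u^{(t)}\to p$.
\end{lemma}

The main result, Theorem~5.5 of \citet{BLS}, follows from this lemma.

\begin{theorem}[Completeness]\label{thm:complete}
\PV{} is complete for the problems~\eqref{eq:problem} that satisfy
Assumption~\ref{ass:main}.
\end{theorem}

\section{Conclusion}

\PV{} is complete because almost every input lies in only finitely many
branches. This one fact shows both that greedy selection neglects no
probability mass and that the undecided mass tends to zero. Like the original
theorem, the result gives no bound on the running time and does not cover the
\alg{BaBSB} heuristic without longest-edge splits.

\appendix

\section{Extended Theoretical Analysis}\label{app:proofs}

\subsection{Soundness}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
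After iteration $t$, the pruned and the open branches partition the inputs.
The branches pruned with $h\ge0$ have total probability $\ell^{(t)}$, and
those pruned with $h<0$ have total probability $1-u^{(t)}$. Hence
\begin{equation}\label{eq:gap}
  \ell^{(t)}\le p\le u^{(t)}
  \qquad\text{and}\qquad
  u^{(t)}-\ell^{(t)}=\Prb[\U_t],
\end{equation}
where $\U_t$ is the union of the open branches. So \PV{} bounds $f$ on a box
that contains $\p$, and any answer it gives is correct.
\end{proof}

\subsection{Completeness}

\begin{proposition}[Shrinking Branches]\label{prop:shrink}
If $\B_0\supseteq\B_1\supseteq\cdots$ is an infinite path in the tree and
every $\B_s$ contains $\x$, then $\B_s\to\x$.
\end{proposition}

\begin{proof}
We may assume that no $\B_s$ is a single point. Infinitely many steps of the
path split a longest edge, and infinitely many of these split the same
coordinate $d$. After its first split, edge $d$ has a finite endpoint. Suppose
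it stays unbounded, say of the form $[a,\infty)$. Each further split replaces
$a$ by at least $\max(2a,1)$, which eventually contradicts $a\le x_d$. So edge
$d$ becomes bounded, and repeated halving takes its length to zero. It is a
longest edge infinitely often and no edge grows, so all edge lengths tend to
zero.
\end{proof}

The other ingredient is Proposition~\ref{prop:bounds} below: if $\B_s\to\x$
and $h$ is regular at $\x$, then both bounds computed on $\B_s$ tend to
$h(\x)$. We use dominated convergence in the following form, obtained by
applying it to indicator functions:
\begin{equation}\label{eq:dc}
  \text{if almost every input lies in $E_t$ for only finitely many $t$, then }
  \Prb[E_t]\to0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:converge}]
By~\eqref{eq:gap}, it suffices to show $\Prb[\U_t]\to0$. We may assume that
there is always an open branch.

\emph{Step 1: almost every input lies in only finitely many branches.}
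Let $h$ be regular and non-zero at $\x$. The branches containing $\x$ form a
path. If this path were infinite, none of its branches would be pruned. But by
Propositions~\ref{prop:shrink} and~\ref{prop:bounds}, their lower and upper
bounds would both tend to $h(\x)\ne0$, so one of them would be pruned.

\emph{Step 2: a branch that is never selected has probability zero.}
Let $\mathcal A_t$ be a most probable branch in the batch of iteration $t$. No
branch is selected twice, so Step~1 and~\eqref{eq:dc} give
$\Prb[\mathcal A_t]\to0$. A branch that stays open forever has probability at
most $\Prb[\mathcal A_t]$ for all large $t$.

\emph{Step 3: almost every input ends up in a pruned branch.}
There are countably many branches. By Steps~1 and~2, almost every input
therefore has a last branch containing it, and this branch is eventually
selected. Being the last, it is not split, so it is pruned. From then on, the
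input lies outside $\U_t$. Now~\eqref{eq:dc} gives $\Prb[\U_t]\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Each round takes finite time. Suppose that \PV{} never stops. By
Lemma~\ref{lem:converge}, $\prod_i[\ell_i^{(t)},u_i^{(t)}]\to\p$. By
Proposition~\ref{prop:bounds}, both bounds on $f$ tend to $f(\p)\ne0$. They
are eventually both positive or both negative, and then \PV{} stops, a
contradiction.
\end{proof}

\section{Interval Arithmetic and CROWN}\label{app:bounds}

\subsection{Bounding Rules}\label{app:rules}

Properties (P1) and (P2) can be read off from the rules.
\begin{itemize}
  \item \emph{Affine functions} are their own planes.
  \item \emph{ReLU} is affine on $[a,b]$ unless $a<0<b$. In that case, the
    upper plane is the chord, which meets ReLU at $a$. The lower plane is
    $z\mapsto\alpha z$ for some $\alpha\in[0,1]$, which meets ReLU at $0$. All
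    slopes lie in $[0,1]$. Maxima and minima reduce to this rule through
    $\max(z,w)=z+\mathrm{ReLU}(w-z)$.
  \item \emph{Products} $zw$ use the planes $bz+aw-ab$, where $(a,b)$ is a
    corner of the box \citep{McC}. Such a plane equals $zw$ at that corner and
    has gradient $(b,a)$.
  \item \emph{Reciprocals, sigmoid, and tanh} use chords and tangents through
    a point of the graph over the interval. Their slopes are bounded by a
    Lipschitz constant, which for the reciprocal is a local one away from
    zero.
  \item \emph{Every operation} admits the constant planes
    $\min_{\Z_j}\varphi_j$ and $\max_{\Z_j}\varphi_j$. These values are
    attained at corners if $\varphi_j$ is monotone, and by compactness if it
    is continuous.
\end{itemize}
By the last item, a step of interval arithmetic is a step of \CROWN{} with
constant planes. One proof therefore covers both methods and any mixture of
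them.

\subsection{Convergence}

\begin{proposition}[Convergent Bounds]\label{prop:bounds}
Let $h$ be regular at $\x$ and let $\B_s\to\x$. Then the lower and upper
bounds computed for $h$ on $\B_s$ both tend to $h(\x)$.
\end{proposition}

\begin{proof}
We show by induction on $r$ that both endpoints for node $z_r$ tend to
$z_r(\x)$. For $r\le n$, this is the hypothesis. Let $n<j\le r$, and let
$\Z_{j,s}$ be the box $\Z_j$ computed from $\B_s$. By induction,
$\Z_{j,s}\to\z_{<j}(\x)$. For large $s$, this box is thus bounded and lies in
the domain of $\varphi_j$.

Let $L_s$ be either plane for $\varphi_j$ on $\Z_{j,s}$. By (P1), it equals
$\varphi_j$ at some $\boldsymbol\xi_s\in\Z_{j,s}$, and by (P2), its gradient
$\mathbf a_s$ stays bounded. For every sequence $\y_s\to\z_{<j}(\x)$, whether
inside $\Z_{j,s}$ or not,
\begin{equation}\label{eq:plane}
  L_s(\y_s)=\varphi_j(\boldsymbol\xi_s)+\mathbf a_s\cdot(\y_s-\boldsymbol\xi_s)
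  \longrightarrow z_j(\x),
\end{equation}
because $\boldsymbol\xi_s$ also tends to $\z_{<j}(\x)$, where $\varphi_j$ is
continuous.

\CROWN{} substitutes one plane for each node and evaluates the result at a
minimiser or maximiser $\x_s\in\B_s$. Each endpoint for $z_r$ is therefore the
value of node $r$ when $\x_s$ is fed through the graph with every operation
replaced by one of its planes. Since $\x_s\to\x$, applying~\eqref{eq:plane} for
$j=n+1,\dots,r$ in turn shows that this value tends to $z_r(\x)$.
\end{proof}

\section{Discussion of the Hypotheses}\label{app:hypotheses}

This appendix is not needed for the proofs. We first show that
Assumption~\ref{ass:main}(b) cannot be dropped.

\begin{example}\label{ex:jump}
Let $x$ be uniform on $[0,1]$ and $h(x)=1/3-x$, so that $p=1/3$. Let $f$ be
the monotone function with $f(q)=1/2$ for $q\ge1/3$ and $f(q)=-1/2$ otherwise.
Assumption~\ref{ass:main}(a) holds. Every $\ell^{(t)}$ is a dyadic rational,
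so $\ell^{(t)}<1/3\le u^{(t)}$. Hence $f$ takes both signs on every interval
$[\ell^{(t)},u^{(t)}]$, and \PV{} never stops.
\end{example}

The proof also applies to other heuristics. It only needs splitting that
satisfies Proposition~\ref{prop:shrink}, valid bounds that satisfy
Proposition~\ref{prop:bounds}, and a selection rule that eventually picks each
branch of positive probability, in place of Step~2. \citet{BLS} state a
similar generalisation as their Theorem~C.8. Their conditions on bounding and
selection imply ours. For splitting, their Definition~C.2 only asks that each
non-degenerate edge of a box becomes shorter in \emph{some} descendant. Read
literally, this is too weak, which is why we use
Proposition~\ref{prop:shrink} instead.

\begin{example}
Let $\x$ be uniform on $[0,1]^2$, $h(\x)=x_2-1/2$, and $f(q)=q-2/5$. Then
$p=1/2$ and Assumption~\ref{ass:main} holds. Fix a closed nowhere dense set
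$C\subseteq[0,1]$ of measure $1/2$. Bisect the first edge of a branch if that
edge meets $C$, and a longest edge otherwise. Under repeated splitting, every
branch has a descendant whose first edge misses $C$, and below it both edges
become shorter. \alg{SelectProb} proceeds level by level, so it selects every
branch. However, a branch that meets $C\times[0,1]$ still has second edge
$[0,1]$ and cannot be pruned. Thus $\ell^{(t)}\le1/4$ and $u^{(t)}\ge3/4$ for
all $t$, and the algorithm never stops.
\end{example}

\end{document}
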